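# Constrained Bayesian Optimisation on Finite Sets: One-Step Lookahead Is Approximable, Near-Optimal Sampling Is Hard under Randomised ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) with black-box constraints usually looks one or two samples ahead, as a substitute for the Bayes-optimal policy. We study how good an efficient substitute can be, for $N$ designs and independent Gaussian process priors. Assuming the randomised Exponential Time Hypothesis (ETH), every polynomial-time policy fails badly in the worst case. There is a constant $B$, and there are problems on which $B$ evaluations bring the expected opportunity cost close to zero, while the policy stays close to the maximal cost after $N^{1/(250B^3)}$ evaluations. These problems have many constraints with squared exponential kernels, and evaluations may be exact or noisy. With one constraint and a general covariance, the budget must still be inflated by an almost polynomial factor. A single step, in contrast, is tractable. The constrained Knowledge Gradient is #P-hard to compute exactly, but for any number of constraints we give a randomised polynomial-time approximation with relative error $\varepsilon$ plus an exponentially small additive error.

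## 1 Introduction

Tuning a neural network under a latency limit, or designing a component under stress limits, means optimising an expensive function subject to expensive constraints. BO models all of these functions by Gaussian processes (GPs). The model and the budget then define a best possible sampling policy through a dynamic programme. Since this programme is too large to solve directly, one maximises an acquisition function instead.

The constrained Knowledge Gradient (cKG) of Ungredda and Branke (2021) is the one-step truncation of the programme. Its authors propose a fast way to compute it and study its convergence for an infinite budget. Two questions remain. Can cKG be computed efficiently with a guarantee? And can cKG, or any other efficient policy, come close to what the best policy achieves with a small budget?

Our contributions concern finite design sets and independent GP priors.

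1. Under randomised ETH, we prove a constant-versus-polynomial gap. Some problems with many constraints can be solved with a constant number $B$ of evaluations, yet a policy with running time $N^{cB}$ cannot solve them with $N^{1/(250B^3)}$ evaluations (Theorem 2).
2. Under the same hypothesis, we show that one constraint already forces polynomial-time policies to inflate the budget by a factor $N^{1/(\log\log N)^c}$ in the worst case (Theorem 3).
3. Without any hypothesis, we give problems with deterministic constraints on which $\ell+1$ evaluations suffice but depth-$\ell$ lookahead needs $\Omega(N^{1/(\ell+1)})$ (Proposition 2).
4. We show that cKG is #P-hard (Proposition 1), but can be approximated to relative error $\varepsilon$ plus additive error $2^{-L}$ in randomised time polynomial in the input, $1/\varepsilon$ and $L$ (Theorem 1).

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats the computation of cKG, Section 5 presents the lower bounds, and Section 6 concludes. All proofs are in the appendices.

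## 2 Literature Review

Many constrained methods multiply Expected Improvement by the probability of feasibility (Schonlau et al., 1998; Gardner et al., 2014). Wang et al. (2025) prove convergence rates for this rule with noise-free evaluations. Ungredda and Branke (2021) also value the feasibility information that a sample provides, and Wang Lin et al. (2025) extend their approach to separately evaluated constraints. Lam and Willcox (2017) and Zhang et al. (2021) look further ahead. Takeno (2026) studies regret guarantees for one-step lookahead. We instead compare a policy with the best policy for the same prior.

Without constraints, the Knowledge Gradient has a closed form on a finite set (Frazier et al., 2009). For cKG, Ungredda and Branke adapt the hybrid method of Pearce et al. (2020). Their implementation takes a Cartesian product of quantiles, whose size is exponential in the number of constraints. Plain Monte-Carlo avoids this, but only controls the additive error. That matters because acquisition values are often extremely small (Ament et al., 2023).

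Hardness results exist for related problems. Optimal budgeted selection among independent alternatives is NP-hard (Madani et al., 2004), but admits constant-factor approximations (Guha and Munagala, 2007). Krause and Guestrin (2009) prove hardness for the value of information in graphical models. For active search, Garnett et al. (2012) separate lookahead depths, and Jiang et al. (2017) prove inapproximability for policies with limited access to the probability model. We know of no earlier bound of our kind for an explicitly given GP prior that survives a large increase of the budget.

Several tools are borrowed. Creating a gap from a sum problem by fingerprints follows Karthik et al. (2019), and the type of gap resembles that of Lin (2018). Theorem 3 starts from a result of Manurangsi (2017). Theorem 1 combines the estimator of Karp et al. (1989), the passage from counting to sampling of Jerrum et al. (1986), and the rounding idea used for counting knapsack solutions (Gopalan et al., 2011). Feng et al. (2024) use related rounding for the total variation distance between product distributions.

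## 3 Problem Definition

Let $\mathbb X$ be a set of $N$ designs. We want to maximise $f$ over

$$F=\{x\in\mathbb X: c_k(x)\le0,\ k=1,\dots,K\}.$$

The functions $f,c_1,\dots,c_K$ are independent GPs. An evaluation returns all $K+1$ values at one design, with independent centred Gaussian noise of known variance, possibly zero.

As in Ungredda and Branke (2021), an infeasible recommendation is worth zero. The utility and the opportunity cost of a recommended design $x_r$ are

$$u(x)=f(x)\mathbb I_{x\in F},\qquad OC(x_r)=\max_{x\in\mathbb X}u(x)-u(x_r).$$

Expectations are over the prior, the noise and the randomness of the policy.

An *instance* lists the prior means, covariance matrices and noise variances as rational numbers. A *policy* is a randomised algorithm that reads the instance, chooses evaluations adaptively and recommends a design. It may read as many bits of each observation as its running time allows.

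**Randomised ETH** states that for some $\delta>0$, no bounded-error randomised algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$. We use two known consequences.

**Fact 1.** *Under randomised ETH there is $\delta'>0$ such that no bounded-error algorithm solves Subset Sum in time $O(2^{\delta' m})$, where the $m$ items and the target are non-negative integers below $2^m$.*

This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT to Subset Sum.

**Fact 2** (Manurangsi, 2017). *There is $c_0>0$ such that, under randomised ETH, no bounded-error polynomial-time algorithm can distinguish the following cases, given an $m$-vertex graph and $\kappa\le m$:*

- *(a) the graph contains a clique on $\kappa$ vertices;*
- *(b) any $\kappa$ vertices span at most $\rho\binom\kappa2$ edges, where $\rho=m^{-1/(\log\log m)^{c_0}}$.*

Manurangsi states the deterministic version. His reduction from 3-SAT gives the randomised version as well.

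We write $\Phi$ for the standard normal distribution function and $Q=1-\Phi$.

## 4 Computing cKG

### 4.1 Recommended Solution

After $n$ evaluations, let $\mu^n(x)$ be the posterior mean of $f(x)$ and $\mathrm{PF}^n(x)$ the posterior probability of feasibility. The functions remain independent under the posterior. The expected opportunity cost is therefore minimised by

$$x_r^n=\arg\max_{x\in\mathbb X}\mu^n(x)\mathrm{PF}^n(x).\tag{1}$$

### 4.2 Acquisition Function

Suppose that $x$ is evaluated next. The outcome is described by independent standard normal variables $Z_0,\dots,Z_K$, one for each function. The updated value of a design $y$ is

$$U_y=\mu^{n+1}(y)\mathrm{PF}^{n+1}(y)=\prod_{k=0}^K u_{yk}(Z_k).$$

Here $u_{y0}$ is affine. For $k\ge1$, $u_{yk}(z)=\Phi(\alpha_{yk}+\beta_{yk}z)$, or $u_{yk}$ is a step function if the updated variance is zero. With $r=x_r^n$,

$$\mathrm{cKG}(x)=\mathbb E\Big[\max_{y\in\mathbb X}U_y-U_r\Big].\tag{2}$$

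### 4.3 Efficient Acquisition Function Computation

Exact computation is out of reach when $K$ is large.

**Proposition 1.** *Computing $\mathrm{cKG}(x)$ to additive error $2^{-L}$, with $L$ given in unary, is #P-hard. This holds with a known objective and deterministic constraints.*

Relative accuracy, however, is available even when the value is exponentially small.

**Theorem 1.** *Given a rational posterior on $N$ designs with $K$ independent constraints, a design $x$, numbers $\varepsilon,\delta\in(0,1)$ and an integer $L\ge1$, a randomised algorithm returns $\widehat v$ such that*

$$|\widehat v-\mathrm{cKG}(x)|\le\varepsilon\,\mathrm{cKG}(x)+2^{-L}$$

*with probability at least $1-\delta$. Its running time is polynomial in the input length, $1/\varepsilon$, $L$ and $\log(1/\delta)$.*

The algorithm first estimates $\mathbb E(U_y-U_r)_+$ for each challenger $y$, by a dynamic programme that adds one constraint at a time. It then samples only outcomes in which some challenger overtakes $r$, and corrects for outcomes in which several do. Applying it to every $x$ gives a polynomial-time version of the cKG policy.

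## 5 Distance from the Bayes-Optimal Policy

Call an instance **$(B,\varepsilon)$-easy** if some fixed list of $B$ evaluations, followed by rule (1), has $\mathbb E[OC]\le\varepsilon$. The Bayes-optimal policy with budget $B$ does at least as well. In this section the objective is known and $0\le OC\le1$.

### 5.1 Lookahead of Fixed Depth

*Depth-$\ell$ lookahead* repeatedly makes the first evaluation of an optimal plan for the next $\ell$ evaluations, or for the remaining budget if that is smaller. Depth one is exact cKG.

**Proposition 2.** *For every $\ell\ge1$ and $\varepsilon\in(0,1/2)$ there are $c>0$ and arbitrarily large $(\ell+1,\varepsilon)$-easy instances, with deterministic constraints, on which depth-$\ell$ lookahead has $\mathbb E[OC]\ge1-\varepsilon$ for every budget up to $cN^{1/(\ell+1)}$.*

Thus cKG can need order $\sqrt N$ evaluations where two suffice. One might hope that a better acquisition function would avoid such failures. The next result rules this out in the worst case.

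### 5.2 Many Constraints

**Theorem 2.** *Assume randomised ETH. There are constants $c>0$ and $B_0$ with the following property. Fix an integer $B\ge B_0$, $\varepsilon\in(0,1/2)$ and a rational noise standard deviation $\sigma\in[0,1]$. Let $\Pi$ be a policy that runs in time $N^{cB}$ and makes at most $N^{1/(250B^3)}$ evaluations. Then there are arbitrarily large $(B,\varepsilon)$-easy instances on which $\Pi$ has $\mathbb E[OC]\ge1-\varepsilon$.*

*These instances have $f\equiv1$, $K\le N$, $\mathbb X\subset\mathbb Z^{K+1}$ and description length $O(N^4)$. Constraint $k$ depends only on the coordinate $x_k$. It has a non-constant prior mean and the squared exponential kernel $2^{-(x_k-x_k')^2}$.*

*If $\Pi$ makes at most $(\log N)^a$ evaluations for a fixed $a\ge1$, one can take $K\le(\log N)^{O(aB^2)}$.*

Every polynomial-time policy is covered once $B$ is a large enough constant. This includes any acquisition function that is computed and maximised in polynomial time. The exponent $cB$ has the right order: for fixed $B$, all $N^B$ lists of evaluations can be compared by simulation in time $N^{B+O(1)}$.

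In the construction, a *candidate* design has $B$ doubtful constraints. A *probe* design reveals one of these for many candidates at once. A well-aligned list of $B$ probes checks so many candidates completely that one of them is feasible. Other evaluations complete very few candidates, and finding an aligned list amounts to solving Subset Sum.

### 5.3 A Single Constraint

**Theorem 3.** *Assume randomised ETH. There is a constant $c>0$ with the following property. Fix $\varepsilon\in(0,1/2)$ and a rational noise standard deviation $\sigma\in[0,1]$. Let $\Pi$ be a polynomial-time policy that receives an instance and an integer $B\le N$, and makes at most*

$$B\cdot N^{1/(\log\log N)^c}$$

*evaluations. Then there are arbitrarily large instances, each with an integer $B\le N$, that are $(B,\varepsilon)$-easy and on which $\Pi$ has $\mathbb E[OC]\ge1-\varepsilon$. They have $K=1$, $f\equiv1$ and prior variances at most one.*

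Here candidates are attached to the edges of a graph. An edge carries a feasible candidate when the latent vectors of its two endpoints happen to be large in a common direction. One endpoint alone gives almost no warning of this. A policy must therefore examine a set of vertices that spans many edges.

## 6 Conclusion

For constrained BO on finite sets with independent GP priors, we separated the cost of one step from the cost of a good policy. cKG can be approximated in relative terms, down to exponentially small values, for any number of constraints. Under randomised ETH, however, no polynomial-time policy is close to Bayes-optimal on all instances, even with a far larger budget. A general guarantee of this kind must restrict the prior or the design set.

The results have limitations. First, the hard instances are constructed, and those of Theorem 2 are irregular sets in high dimension. They say nothing about low-dimensional boxes. Second, the constant-versus-polynomial gap uses a growing number of constraints, and we do not know whether it holds for fixed $K$. Third, we have not determined how much of the hardness survives without constraints. Finally, we have not optimised or implemented the algorithm of Theorem 1, and it does not cover batches or dependent constraints.

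## A Details of the cKG Computation

**Proposition 1.** *Proof:* Counting the satisfying assignments of a DNF formula is #P-hard (Valiant, 1979). Take a formula on $K$ variables with non-empty, non-contradictory terms. Let $\theta_1,\dots,\theta_K$ be independent standard normals, and call variable $k$ true if $\theta_k\ge0$.

For each term create a design $y$ with $f(y)=1$. Set $c_k(y)=-\theta_k$ if variable $k$ occurs positively, $c_k(y)=\theta_k$ if it occurs negatively, and $c_k(y)=-1$ otherwise. Add a design $x$ with $f(x)=0$ and $c_k(x)=\theta_k$ for all $k$.

Evaluating $x$ reveals $\theta$. If the formula has $s$ satisfying assignments and its shortest term has length $w$, then $\mathrm{cKG}(x)=2^{-K}s-2^{-w}$. Taking $L=K+2$ determines $s$. ∎

For Theorem 1, Lemma 1 replaces (2) by a finite sum, and Lemma 2 handles one challenger. Piecewise polynomials are given by their breakpoints and all their coefficients, in binary.

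**Lemma 1.** *In polynomial time one can construct a design $r$, an integer interval $I$, an integer $D>0$ and integer-valued piecewise polynomials $A_{yk}$ on $I$, positive for $k\ge1$, such that*

$$\Big|\mathrm{cKG}(x)-\frac1D\sum_{z\in I^{K+1}}\max_y\Delta_y(z)\Big|\le2^{-L-1},\qquad \Delta_y(z)=\Big(\prod_{k=0}^KA_{yk}(z_k)-\prod_{k=0}^KA_{rk}(z_k)\Big)_+.$$

*Proof:* Let $\lambda$ be the input length. The coefficients in Section 4.2 have magnitude at most $2^{\mathrm{poly}(\lambda)}$, and are computable to any polynomial number of bits. Let $R$ be a working precision. Choose $r$ to attain (1) within $2^{-R}$. Since $\mathbb EU_y=\mu^n(y)\mathrm{PF}^n(y)$, this changes (2) by at most $2^{-R}$. Now make four replacements.

1. Discard outcomes with some $|Z_k|>R$. This changes (2) by at most $2^{\mathrm{poly}(\lambda)}e^{-R^2/4}$.
2. Round each $Z_k$ down to a multiple of $2^{-R}$, and index the grid points by $I$. For $k\ge1$ the function $u_{yk}$ is monotone with values in $[0,1]$, so it changes by at most $2^{-R}$ in mean absolute value. The affine factor changes by at most $2^{\mathrm{poly}(\lambda)-R}$.
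3. Replace the probability of each grid cell by $2^{-R}$ times a rational Taylor polynomial of the normal density. Degree $O(R^2)$ gives positive weights with relative error $O(R2^{-R})$.
4. Round the coefficients so that all affine functions change by at most $2^{-R}$ on $[-R,R]$. Replace $\Phi$ by $0$ below $-R$, by $1$ above $R$, and by a rational Taylor polynomial of degree $O(R^2)$ in between. Step functions are already piecewise constant on $I$, with a breakpoint found by comparing rational squares. Add $O(2^{-R})$ to each constraint factor to make it positive.

The constraint factors stay below $1+O(2^{-R})$. Changing the factors therefore changes the integrand by at most $R\,2^{\mathrm{poly}(\lambda)}$ times the sum of the changes. The total error is at most $R^2\,2^{\mathrm{poly}(\lambda)-R}$, which is below $2^{-L-1}$ for some $R$ polynomial in $\lambda$ and $L$.

Finally, multiply each factor by its cell weight and clear denominators, using the same multiplier for all $y$. The positive part is harmless because $y=r$ contributes zero. ∎

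**Lemma 2.** *Let $a_k,b_k$ be integer-valued piecewise polynomials on integer intervals $I_k$, $k=0,\dots,K$, positive for $k\ge1$. Put*

$$S=\sum_{z\in I_0\times\dots\times I_K}\Big(\prod_ka_k(z_k)-\prod_kb_k(z_k)\Big)_+.$$

*For rational $\gamma\in(0,1)$, a number $\widehat S\in[S/(1+\gamma),S]$ can be computed deterministically in time polynomial in the input length and $1/\gamma$.*

*Proof:* We use two exact polynomial-time operations. Root isolation splits an integer interval into pieces on which a polynomial has constant sign. Power-sum formulae sum a polynomial over an integer interval.

Split $I_0$ according to the signs of $a_0$ and $b_0$, and treat each piece separately. If both are negative, exchange the roles of $a$ and $b$ and take absolute values. If they are neither both positive nor both negative, the summand is either always zero or always the difference of the two products, and the sum is computed exactly. So assume that all factors are positive.

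For $s\ge0$ let $H_{-1}(s)=(1-s)_+$ and

$$H_k(s)=\sum_{z_0,\dots,z_k}\Big(\prod_{l\le k}a_l(z_l)-s\prod_{l\le k}b_l(z_l)\Big)_+=\sum_{z\in I_k}a_k(z)\,H_{k-1}\!\Big(\frac{s\,b_k(z)}{a_k(z)}\Big).$$

Then $S=H_K(1)$. Put $\Lambda=\prod_k\sum_z(a_k(z)+b_k(z))\ge2$. Each $H_k$ is non-increasing, at most $\Lambda$, $\Lambda$-Lipschitz, and zero for $s\ge\Lambda$.

Set $\gamma'=\gamma/(8(K+2))$ and $\eta=\gamma'/\Lambda^2$. For a non-increasing $G\ge0$, let $\mathcal RG(s)$ be the largest element of $\{0\}\cup\{\eta(1+\gamma')^j:j\ge0\}$ that is at most $G(\eta\lceil s/\eta\rceil)$. Define

$$\widetilde H_{-1}=\mathcal RH_{-1},\qquad G_k(s)=\sum_{z\in I_k}a_k(z)\,\widetilde H_{k-1}\!\Big(\frac{s\,b_k(z)}{a_k(z)}\Big),\qquad\widetilde H_k=\mathcal RG_k.$$

By induction, $\widetilde H_k\le H_k$. Hence $\widetilde H_k(s)=\sum_j\omega_j\mathbb I_{s\le s_j}$ with $O(\log(\Lambda/\eta)/\gamma')$ terms, where each $s_j\le\Lambda$ is a multiple of $\eta$. Given this form of $\widetilde H_{k-1}$, the two exact operations evaluate

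$$G_k(s)=\sum_j\omega_j\sum_{z\in I_k}a_k(z)\,\mathbb I\{s\,b_k(z)\le s_ja_k(z)\}.$$

Binary search then finds the breakpoints of $\widetilde H_k$. All of this takes polynomial time.

Rounding the argument costs at most $\eta\Lambda$ in $H_k$. Rounding the value costs a factor $1+\gamma'$ and an additive $\eta$. Since $(1+\gamma')^{K+2}\le1+\gamma/4\le2$, induction gives

$$H_k\le(1+\gamma')^{k+2}\widetilde H_k+e_k,\qquad e_{-1}=2\eta\Lambda,\qquad e_k=e_{k-1}\sum_za_k(z)+2\eta\Lambda.$$

Thus $e_K\le2(K+2)\eta\Lambda^2=\gamma/4$. Put $\widehat S=\widetilde H_K(1)$. If $S=0$ then $\widehat S=0$. Otherwise $S\ge1$, as it is an integer, and $\widehat S\ge S(1-\gamma/4)/(1+\gamma/4)\ge S/(1+\gamma)$. ∎

**Theorem 1.** *Proof:* Apply Lemma 1, and put $S=\sum_z\max_y\Delta_y(z)$ and $S_y=\sum_z\Delta_y(z)$. Then $\sum_yS_y\le NS$. A box in $I^{K+1}$ is reduced to a point by at most $J=(K+1)\lceil\log_2|I|\rceil$ halvings. Use Lemma 2 with $\gamma=1/(J+1)$ to estimate sums of $\Delta_y$ over boxes. If all estimates of the $S_y$ vanish, return zero.

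Otherwise choose $y$ with probability proportional to the estimate of $S_y$. Then repeatedly halve the box, choosing each half with probability proportional to its estimated sum of $\Delta_y$. This produces a pair $(y,z)$ with a known probability $P(y,z)$. Each of the at most $J+1$ choices has at least $1/(1+\gamma)$ times its ideal probability, so

$$P(y,z)\ge\frac{\Delta_y(z)}{e\sum_vS_v}.$$

Only pairs with $\Delta_y(z)>0$ occur. The estimator

$$Y=\frac{\Delta_y(z)}{P(y,z)}\cdot\frac{\max_v\Delta_v(z)}{\sum_v\Delta_v(z)}$$

satisfies $\mathbb EY=S$ and $0\le Y\le eNS$. By the Chernoff bound, the average of $O(N\varepsilon^{-2}\log(2/\delta))$ copies is within $\varepsilon S$ of $S$ with probability $1-\delta/2$. Implementing the rational choices with polynomially many fair bits adds at most $\delta/2$ to the failure probability. Dividing by $D$ and using Lemma 1 gives the claim. ∎

## B Theoretical Results on Policies

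We say that a policy *succeeds* if it recommends a feasible design with objective value 1. We use $Q(t)\le e^{-t^2/2}$ for $t\ge0$ and $Q(t)\ge e^{-t^2/2}/(\sqrt{2\pi}\,(t+1/t))$ for $t>0$.

### B.1 Lookahead of Fixed Depth

**Proposition 2.** *Proof:* Let $B=\ell+1$, let $t$ be a large integer, and put $p=Q(t)$ and $h=\lceil p^{-B}\log(2/\varepsilon)\rceil$. There are $B$ probes, $h$ candidates and $h$ decoys. The objective is 0 on probes and 1 elsewhere.

For $j\le h$ and $i\le B$, constraint $(j,i)$ equals $t-\theta_{ji}$ at probe $i$ and at candidate $j$, and equals $-1$ elsewhere. The $\theta_{ji}$ are independent standard normals. One further constraint equals $-1$ except at the decoys. There it takes independent Gaussian values, each satisfied with the same probability $\lambda\in[2Bp,3Bp]$.

The $B$ probes reveal which candidates are feasible. At least one is feasible with probability $1-(1-p^B)^h\ge1-\varepsilon/2$. So the instance is $(B,\varepsilon)$-easy.

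Suppose that only decoys have been evaluated, all were infeasible, and at least $B$ remain. Let $\ell'\le\ell$ be the current depth. Evaluating $\ell'$ fresh decoys, and recommending another if they fail, succeeds with probability $1-(1-\lambda)^{\ell'+1}$.

A plan that starts with anything other than a fresh decoy succeeds through a decoy with probability at most $1-(1-\lambda)^{\ell'}$. It evaluates fewer than $B$ probes, so every candidate has an unseen variable when first evaluated or recommended. It therefore succeeds through a candidate with probability at most $Bp$. For large $t$ we have $\lambda(1-\lambda)^{\ell'}>Bp$, so the policy chooses a fresh decoy.

With budget $n\le h-B$, the policy thus succeeds with probability at most $(n+1)\lambda$. If this is at most $\varepsilon/2$, then $\mathbb E[OC]\ge1-\varepsilon$. Since $N=\Theta(p^{-B})$, both conditions hold for $n\le cN^{1/B}$. ∎

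### B.2 From Policies to Decision Algorithms

The remaining instances have $f\equiv1$, so

$$\mathbb E[OC]=\mathbb P(F\ne\emptyset)-\mathbb P(\text{success}).\tag{3}$$

Each reduction maps a decision problem of size $m$ to such an instance, with two properties as $m\to\infty$:

- **(Y)** For a yes-input, some fixed list of $B$ evaluations allows success with probability $1-o(1)$.
- **(N)** For a no-input, every policy with budget $B'$ succeeds with probability $o(1)$.

**Lemma 3.** *Consider either reduction below. Suppose a policy with budget $B'$ and running time $T$ has $\mathbb E[OC]<1-\varepsilon$ on all sufficiently large $(B,\varepsilon)$-easy instances that it produces. Then the decision problem has a bounded-error algorithm with running time polynomial in $T$ and $N$.*

*Proof:* By (Y) and the optimality of rule (1), large yes-inputs give $(B,\varepsilon)$-easy instances with $\mathbb P(F\neq\emptyset)=1-o(1)$. By (3), the policy succeeds on them with probability at least $\varepsilon-o(1)$. Simulate $\lceil4/\varepsilon\rceil$ independent runs, stopping each at time $T$, and answer yes if any succeeds. By (N), the error is below $1/3$ for large $m$.

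It remains to justify the simulation. Up to total variation $o(1)$, every constraint value below is a rational affine function of independent standard normals and has variance at least $1/2$. Draw these normals, and the noise for $T$ evaluations of every design, to $\mathrm{poly}(T,N)$ bits. A run reads at most $T$ bits of any observation. The run and the feasibility of its recommendation are reproduced exactly unless one of polynomially many Gaussian variables is exponentially close to a multiple of $2^{-T}$. With enough bits, this has probability $o(1)$. ∎

To prove (N), we strengthen the policy in two ways. An evaluation *exposes* the exact values of all latent variables on which the design depends. The recommended design receives one extra, free evaluation.

### B.3 Many Constraints

Fix $B\ge3$. Take a Subset Sum input as in Fact 1, padded with zeros so that $B$ divides $m$. Split the items into $B$ equal groups. Let $A_i$ list the $2^{m/B}$ subset sums of group $i$, with the target subtracted from every entry of $A_1$. The answer is yes exactly when $a_1+\dots+a_B=0$ for some $a_i\in A_i$. Every such sum has absolute value at most $4^m$.

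Choose an integer $t$ with

$$8\log(3m2^B)\le t^2\le\frac m{30B^3}.\tag{4}$$

Put $p=Q(t)$ and $h=2^{15Bt^2}$. Let $P_1,\dots,P_h$ be the first $h$ primes, so $P_j\le h^2$.

There are $K=Bh$ constraints, indexed by pairs $(j,i)$ with $j\le h$ and $i\le B$. For each constraint, a design carries a label that is either a residue modulo $P_j$ or the symbol $*$. There are two kinds of design.

- A **probe** $(i,a)$, one for each entry $a$ of $A_i$, has label $a\bmod P_j$ at $(j,i)$ for every $j$. Its other labels are $*$.
- A **candidate** $(j,b_1,\dots,b_B)$, one for each tuple of residues with $\sum_ib_i\equiv0\pmod{P_j}$, has label $b_i$ at $(j,i)$ for every $i$. Its other labels are $*$.

Constraint $(j,i)$ equals $t-\theta_{j,i,b}$ at residue $b$, and $-m-\theta_{j,i,*}$ at label $*$. For now, all the $\theta$'s are independent standard normals.

There are at most $h^{2B}\le2^{m/B}$ candidates. Hence

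$$B2^{m/B}\le N\le(B+1)2^{m/B},\qquad K\le N.$$

**Lemma 4.** *For a yes-input and large $m$, $B$ fixed evaluations allow success with probability at least $1-(B+2)e^{-t^2/2}$.*

*Proof:* Let $\sum_ia_i=0$, and evaluate the probes $(i,a_i)$. For each $j$, the residues $b_i=a_i\bmod P_j$ define a candidate. We obtain observations $Y_{ji}=\theta_{j,i,b_i}+\text{noise}$, and the pairs $(\theta_{j,i,b_i},Y_{ji})$ are independent. Recommend the candidate of the first $j$ with $Y_{ji}\ge4t$ for all $i$.

We have $\mathbb P(Y_{ji}\ge4t)\ge Q(4t)\ge e^{-9t^2}$ and $h\ge e^{10Bt^2}$. So no such $j$ exists with probability at most $\exp(-e^{Bt^2})\le e^{-t^2/2}$.

Given all the $Y$'s, each of the $B$ selected latent variables has mean $Y_{ji}/(1+\sigma^2)\ge2t$ and variance at most one. It falls below $t$ with probability at most $Q(t)$. Finally, some constraint with label $*$ fails with probability at most $KQ(m)\le e^{-t^2/2}$. Adding these bounds proves the claim. ∎

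**Lemma 5.** *For a no-input and large $m$, every policy with budget $1\le B'\le e^{t^2/(8B)}$ succeeds with probability at most $e^{-t^2/4}$.*

*Proof:* A probe has $h>m$ constraints that each hold independently with probability $p\le1/2$. So some probe is feasible with probability at most $Np^h\le p$.

Call a candidate *complete* once all its variables $\theta_{j,i,b_i}$ have been exposed. A recommended candidate is complete after the free evaluation. We claim that at most $2m(B'+1)^B$ candidates become complete.

For a complete candidate, choose for each $i$ an evaluated design $d_i$ that exposed $\theta_{j,i,b_i}$. There are at most $(B'+1)^B$ tuples $(d_1,\dots,d_B)$. A tuple and the index $j$ together determine the candidate. If some $d_i$ is a candidate, it determines $j$. Otherwise $d_i=(i,a_i)$ for all $i$, and $P_j$ divides $\sum_ia_i$. This sum is non-zero and at most $4^m$ in absolute value, so there are at most $2m$ choices of $j$. The claim follows.

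Now expose new variables one at a time. The candidates that a variable completes are determined before its value is seen, and that value is a fresh standard normal. Each of these candidates is therefore feasible with conditional probability at most $p$. Summing over the exposures, the success probability is at most

$$p\big(1+2m(B'+1)^B\big)\le3m2^B(B')^Be^{-t^2/2}\le e^{-t^2/4},$$

where the last step uses (4). ∎

**Theorem 2.** *Proof:* We first pass to squared exponential kernels. Represent label $*$ by the coordinate $0$, and residue $b$ by the coordinate $m(b+1)$. One extra coordinate, on which nothing depends, keeps the designs distinct. Keep the prior means, and give each constraint the kernel $2^{-(x_k-x'_k)^2}$.

There are at most $2^m$ latent variables. Their covariance is now $I+E$, where all entries of $E$ are at most $2^{-m^2}$. Thus $\|E\|_F\le2^{m-m^2}$. The Kullback–Leibler divergence from the independent law is at most $\|E\|_F^2/2$. By Pinsker's inequality, every success probability changes by $o(1)$. Each covariance entry has $O(m^2h^4)=O(N)$ bits, so the description has length $O(N^4)$.

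Take $t=\lfloor\sqrt{m/(30B^3)}\rfloor$. For large $m$, condition (4) holds, $t^2\ge m/(31B^3)$ and $\log N\le m/B$. Hence

$$N^{1/(250B^3)}\le e^{t^2/(8B)}.$$

Lemmas 4 and 5 give (Y) and (N). If $\Pi$ had $\mathbb E[OC]<1-\varepsilon$ on all large easy instances, Lemma 3 would solve Subset Sum in time

$$(N^{cB}N)^{O(1)}=2^{O(cm+m/B)},$$

with absolute constants in the exponent. For small $c$ and large $B_0$, this contradicts Fact 1.

For the last statement take $t=\lceil\sqrt{8aB\log m}\,\rceil$. Then (4) holds for large $m$, $(\log N)^a\le e^{t^2/(8B)}$, and $K=m^{O(aB^2)}=(\log N)^{O(aB^2)}$. The same argument applies. ∎

### B.4 A Single Constraint

Take a graph and an integer $\kappa$ as in Fact 2. We may assume that $\kappa\ge2$ and that the graph has an edge. Set

$$t=\big\lceil\sqrt{40\log m}\,\big\rceil,\qquad\tau=t-1/t,\qquad d=9t^{10},$$

and choose an integer $h$ between $t^4e^{t^2}/\kappa^2$ and twice that number.

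Draw unit vectors $a_1,\dots,a_h\in\mathbb R^d$ with independent uniform entries $\pm d^{-1/2}$. These entries are rational. By Hoeffding's inequality,

$$|\langle a_j,a_l\rangle|\le t^{-4}\quad\text{for all }j\ne l,\tag{5}$$

except with probability $h^2e^{-9t^2/2}=o(1)$. Fix vectors satisfying (5).

Each vertex $v$ receives an independent standard normal vector $\theta_v\in\mathbb R^d$. Write $X_{vj}=\langle a_j,\theta_v\rangle$. The designs and the single constraint are as follows.

- A **probe** $(v,i)$, for each vertex $v$ and $i\le d$, has $c=m-\theta_{v,i}$.
- A **candidate** $(vw,j)$, for each edge $vw$ and $j\le h$, has $c=\tau-(X_{vj}+X_{wj})/2$.

For large $m$ we have $m^{38}\le N\le m^{44}$. Put $B=24t^4d\kappa$, which is at most $N$.

**Lemma 6.** *In case (a), $B$ fixed evaluations allow success with probability $1-o(1)$.*

*Proof:* Choose two disjoint sets of $\kappa'=\lfloor\kappa/2\rfloor\ge\kappa/3$ vertices in the clique. Let $C_j$ and $C'_j$ count the vertices with $X_{vj}\ge t$ in the two sets. Put $Z=\sum_jC_jC'_j$ and $p=Q(t)$. Since $p^2\ge e^{-t^2}/(8\pi t^2)$,

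$$\mathbb EZ=h\kappa'^2p^2\ge\frac{t^2}{72\pi}.$$

For two standard normals with correlation $s$, the probability that both exceed $t$ has derivative $e^{-t^2/(1+s)}/(2\pi\sqrt{1-s^2})$ in $s$ (Plackett, 1954). This derivative is positive, and is at most $e^{-t^2}$ for $0\le s\le t^{-4}$. By (5), for $j\ne l$,

$$\mathbb P(X_{vj}\ge t,\,X_{vl}\ge t)\le p^2(1+8\pi t^{-2}).$$

Hence $\mathbb EC_jC_l\le\kappa'^2p^2(1+8\pi t^{-2})$. Also $\mathbb EC_j^2\le2\kappa'p$, because $\kappa'p\le1$. The two vertex sets are independent, so

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+8\pi t^{-2})^2+\frac4{\mathbb EZ}=1+o(1).$$

By Chebyshev's inequality, with probability $1-o(1)$ some candidate in the clique has $(X_{vj}+X_{wj})/2\ge t$.

Evaluate each probe of each clique vertex $24t^4$ times. The resulting estimate of each $X_{vj}$ has a centred Gaussian error of variance at most $1/(24t^4)$. All these errors are below $1/(2t)$, except with probability $2\kappa he^{-3t^2}=o(1)$. Recommend the candidate in the clique with the largest estimated average. Its true average is then at least $t-1/t=\tau$, so it is feasible. ∎

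The next lemma shows that no vertex is much more promising than any other.

**Lemma 7.** *Let $W_v=\sum_jQ(2\tau-X_{vj})$. With probability $1-o(1)$, every vertex has $W_v\le71t^4/\kappa^2$.*

*Proof:* All $X_{vj}$ are at most $1.6t$, except with probability $mhe^{-1.28t^2}=o(1)$. It therefore suffices to bound $\overline W_v=\sum_jg(X_{vj})$, where $g(x)=Q(2\tau-x)\mathbb I_{x\le1.6t}$. We have

$$g_{\max}:=\sup g\le Q(0.4t-2/t)\le3e^{-0.08t^2}\le3m^{-3.2}.$$

Put $r=t^2$. By (5), any $s\le r$ distinct variables $X_{vj}$ have a covariance matrix with eigenvalues in $[1-t^{-2},1+t^{-2}]$. Their joint density is thus at most

$$\Big(\frac{1+t^{-2}}{1-t^{-2}}\Big)^{s/2}\le5$$

times the density of $s$ independent copies of $X^*\sim N(0,1+t^{-2})$. Moreover,

$$\bar g:=\mathbb Eg(X^*)\le Q\Big(\frac{2\tau}{\sqrt{2+t^{-2}}}\Big)\le e^{5/2-t^2},\qquad\text{so}\qquad h\bar g\le\frac{25t^4}{\kappa^2}.$$

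Expand $\overline W_v^{\,r}$ and group the terms by which indices coincide. There are at most $\binom rsr^{r-s}$ partitions of $r$ positions into $s$ blocks. For large $m$, therefore,

$$\mathbb E\overline W_v^{\,r}\le5\sum_{s=1}^r\binom rs(rg_{\max})^{r-s}(h\bar g)^s\le5(h\bar g+rg_{\max})^r\le5\Big(\frac{26t^4}{\kappa^2}\Big)^r.$$

Since $26e<71$, Markov's inequality gives $\mathbb P(\overline W_v>71t^4/\kappa^2)\le5e^{-r}\le5m^{-40}$. A union bound over the vertices completes the proof. ∎

**Lemma 8.** *In case (b), every policy with budget $B'\le\rho^{-1/3}B$ succeeds with probability $o(1)$.*

*Proof:* Some probe is feasible with probability at most $mdQ(m)=o(1)$.

Let each evaluation expose the whole vectors $\theta_v$ of the one or two vertices involved, one after the other. Including the free evaluation, at most $s=\lceil4\rho^{-1/3}B\rceil$ vertices are exposed. Since $s\ge\kappa$, averaging (b) over $\kappa$-subsets shows that they span at most $\rho s^2/2$ edges.

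Consider an edge $vw$ at the moment when $w$ is exposed, $v$ having been exposed earlier. Given the past, $\theta_w$ is a fresh standard normal vector. So the edge carries a feasible candidate with conditional probability at most $W_v$. Sum this bound over the edges with $W_v\le71t^4/\kappa^2$, a condition that is known at that moment. By Lemma 7, the success probability is at most

$$o(1)+\frac{71t^4}{\kappa^2}\cdot\frac{\rho s^2}2=o(1)+O\big(\rho^{1/3}t^{32}\big)=o(1).$$

The last step holds because $t^2=O(\log m)$ and $\rho$ decays faster than every power of $\log m$. ∎

**Theorem 3.** *Proof:* Put $c=c_0+1$. Since $m\le N\le m^{44}$, we have $N^{1/(\log\log N)^c}\le\rho^{-1/3}$ for large $m$. Lemmas 6 and 8 give (Y) and (N). The instance is built in randomised polynomial time, and (5) fails with probability $o(1)$. If $\Pi$ had $\mathbb E[OC]<1-\varepsilon$ on all large easy instances, Lemma 3 would distinguish cases (a) and (b) in polynomial time. This contradicts Fact 2. ∎
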